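# Practical asymptotic stability of sampled-data extremum seeking control: a one-window proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the semi-global practical stability theorem of Khong, Nešić, Tan and Manzie for sampled-data extremum seeking. The plant may be infinite-dimensional. Its inputs lie in a compact set, its attractors are uniformly bounded and uniformly asymptotically stable, and its output map is Lipschitz on bounded sets. The optimisation algorithm restarts from its current iterate, is multi-step consistent, and obeys a $\mathcal{KL}$ estimate with offset $\delta\ge0$ under exact measurements. Each iterate is compared with one noise-free run begun a bounded number of steps earlier. This single comparison replaces the block-by-block induction of the original argument. It also covers every accuracy $\mu>\delta$, including a range that the original choice of constants misses when $\delta>0$.

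*Key words:* Extremum seeking, sampled-data control, practical stability, multi-step consistency, multi-unit systems

## 1 Introduction

Extremum seeking steers a dynamical plant towards its best steady state using output measurements alone. In the sampled-data scheme of Teel and Popović (2001), an input is held for a waiting time $T$, the output is measured, and a numerical optimiser chooses the next input. The analysis there rests on a Lyapunov function for the optimiser, as does that of Kvaternik and Pavel (2011), Hazeleger et al. (2022) and Weekers et al. (2025).

Khong et al. (2013b), hereafter KNTM, replaced the Lyapunov function by hypotheses on trajectories; see also Khong et al. (2013c). Their main result, Theorem 19, states that a $\mathcal{KL}$ estimate for the optimiser survives interconnection with the plant, up to an arbitrarily small loss of accuracy, if $T$ is large enough.¹ The proof follows Nešić et al. (1999). Time is cut into blocks, the overshoot within each block is bounded, and an induction passes from one block to the next. A lemma on the plant is imported from Khong et al. (2013a).

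This paper proves the theorem without blocks. To bound the iterate at time $k$, a noise-free run is started from the iterate at time $k-N$, or from the initial point if $k\le N$. The input set is compact, so after $N$ steps that run is near the minimisers wherever it began. There is therefore no overshoot to control and no bound to carry forward. The plant lemma is proved as well, and no external result is invoked.

Looking back over a fixed time is a classical device. It underlies the upper semicontinuity of attractors (Hale et al., 1988) and appears in the theory of asymptotic pseudotrajectories (Benaïm, 1999). The contribution here is the observation that it reduces the theorem of KNTM to one estimate.

Sections 2 and 3 describe the plant and the controller. Section 4 treats the waiting time, and Section 5 proves the main theorem. Section 6 compares the proof with earlier ones, and Section 7 deals with multiple units.

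¹ Statement and equation numbers of KNTM refer to the preprint dated 5 June 2013.

## 2 Dynamical systems

Class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at zero. Class $\mathcal{KL}$ consists of the continuous functions $\beta(s,t)$ that are of class $\mathcal K$ in $s$ and decrease to zero in $t$. The distance from a point $x$ to a set $\mathcal Y$ is written $\|x\|_{\mathcal Y}$, and $\|\cdot\|_2$ is the Euclidean norm.

**Definition 1** *A plant is a time-invariant system with state in a Banach space $(\mathcal X,\|\cdot\|)$, input in a compact set $\Omega\subset\mathbb R^m$, and output $y=h(x)\in\mathbb R$. The state reached from $x_0$ after time $t$ under the constant input $u$ is $x(t,x_0,u)$.*

**Assumption 2** *There are nonempty sets $\mathcal A(u)\subset\mathcal X$, $u\in\Omega$, and a steady-state map $Q:\Omega\to\mathbb R$ with the following properties.*

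*(i) $R:=\sup_{u\in\Omega}\sup_{a\in\mathcal A(u)}\|a\|<\infty$.*

*(ii) $h$ is Lipschitz on bounded sets, and $h(a)=Q(u)$ for all $a\in\mathcal A(u)$.*

*(iii) The set $\mathcal C$ of global minimisers of $Q$ is nonempty.*

*(iv) For each $\rho>0$ there is a $\beta_\rho\in\mathcal{KL}$ such that*

$$\|x(t,x_0,u)\|_{\mathcal A(u)}\le\beta_\rho(\|x_0\|_{\mathcal A(u)},t)$$

*whenever $t\ge0$, $u\in\Omega$ and $\|x_0\|_{\mathcal A(u)}\le\rho$.*

**Remark 3** This is Assumption 2 of KNTM without the parts that are not needed, such as minimality of the attractors and continuity of $Q$. Their term "locally Lipschitz" is read as "Lipschitz on bounded sets". In finite dimensions this is the same as being Lipschitz near each point. In infinite dimensions the latter reading would make the theorem false; see Example 14.

## 3 Extremum seeking controllers

The controller $\Sigma$ is a causal, possibly set-valued algorithm with outputs in $\Omega$. It selects $u_k$ after receiving the measurements $y_1,\dots,y_k$.

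**Definition 4** *A run with errors $\{w_k\}_{k\ge1}$ is a sequence $\{u_k\}_{k\ge0}\subset\Omega$ that $\Sigma$ can generate from the measurements $y_k=Q(u_{k-1})+w_k$. The set of runs that start at $v$ and have zero errors is denoted $\mathcal S(v)$.*

KNTM consider two classes of controllers, defined by their Assumptions 7 and 16. These are restated in turn.

**Assumption 5** *There is a $\delta\ge0$ such that for each $\mu>\delta$ some $\nu>0$ has this property: every run with $\sup_k|w_k|\le\nu$ satisfies $\limsup_{k\to\infty}\|u_k\|_{\mathcal C}\le\mu$.*

**Assumption 6** *The controller has the following properties.*

*(i) (Time invariance) If $\{u_k\}_{k\ge0}$ is a run with errors $\{w_k\}_{k\ge1}$, then for each $j\ge0$ the tail $\{u_{j+k}\}_{k\ge0}$ is a run with errors $\{w_{j+k}\}_{k\ge1}$.*

*(ii) (Nominal stability) There are $\beta\in\mathcal{KL}$ and $\delta\ge0$ such that*

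$$\|\hat u_k\|_{\mathcal C}\le\beta(\|v\|_{\mathcal C},k)+\delta\qquad\text{for all } v\in\Omega,\ \hat u\in\mathcal S(v),\ k\ge0.$$

*(iii) (Multi-step consistency) For all $D,\eta>0$ and $N\in\mathbb N$ there is a $\nu>0$ with this property: for every run with $\|u_0\|_{\mathcal C}\le D$ and $|w_1|,\dots,|w_N|\le\nu$, some $\hat u\in\mathcal S(u_0)$ satisfies $\|u_k-\hat u_k\|_2\le\eta$ for $k=0,\dots,N$.*

**Remark 7** Item (i) spells out time invariance in the sense used by KNTM, namely the identity $u_k(u_0)=u_{k-N}(u_N)$ in their (28). Example 13 shows that the theorem fails if the term only means that the equations of $\Sigma$ do not involve $k$.

## 4 Sampled-data extremum seeking control

The input $u_k$ is held on $[kT,(k+1)T)$, and the output is sampled at the end of that interval. The sampled states and measurements thus obey

$$x_k=x(T,x_{k-1},u_{k-1}),\qquad y_k=h(x_k),\qquad k\ge1. \tag{1}$$

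In closed loop, $\{u_k\}$ is a run with errors $w_k=y_k-Q(u_{k-1})$. The next lemma bounds these errors for every input sequence, and so in particular for the one generated in feedback. It is Lemma 10 of KNTM, who trace it to Nešić et al. (2013) and Khong et al. (2013a).

**Lemma 8** *Let Assumption 2 hold. For all $\Delta,\nu>0$ there is a $T^*>0$ such that, if $T\ge T^*$, $\{u_k\}\subset\Omega$ and $\|x_0\|_{\mathcal A(u_0)}\le\Delta$, then $|y_k-Q(u_{k-1})|\le\nu$ for all $k\ge1$.*

**PROOF.** The ball $B:=\{x:\|x\|\le R+\Delta\}$ contains $x_0$ and every $\mathcal A(u)$. Let $L>0$ be a Lipschitz constant of $h$ on $B$, put $\rho:=2R+\Delta$, and choose $T^*>0$ with $\beta_\rho(\rho,T^*)\le\min\{\Delta,\nu/L\}$.

If $x_{k-1}\in B$, then $\|x_{k-1}\|_{\mathcal A(u_{k-1})}\le\rho$, so (1) and Assumption 2(iv) give

$$\|x_k\|_{\mathcal A(u_{k-1})}\le\min\{\Delta,\nu/L\}.$$

The bound $\Delta$ places $x_k$ in $B$, so the inequality holds for all $k\ge1$. The bound $\nu/L$ then gives $|h(x_k)-Q(u_{k-1})|\le\nu$, because $h$ equals $Q(u_{k-1})$ on $\mathcal A(u_{k-1})$. □

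The attractivity result of KNTM, their Theorem 12, follows at once, as it does in their paper.

**Theorem 9** *Let Assumptions 2 and 5 hold. For all $\Delta>0$ and $\mu>\delta$ there is a $T^*>0$ such that the closed loop satisfies $\limsup_{k\to\infty}\|u_k\|_{\mathcal C}\le\mu$ whenever $T\ge T^*$ and $\|x_0\|_{\mathcal A(u_0)}\le\Delta$.*

**PROOF.** Apply Lemma 8 with the $\nu$ of Assumption 5. □

## 5 Asymptotically stable convergence

### 5.1 Convergence proof

The main result is the following.

**Theorem 10** *Let Assumptions 2 and 6 hold. For all $\Delta>0$ and $\mu>\delta$ there is a $T^*>0$ such that, for every $T\ge T^*$, every $u_0\in\Omega$ and every $x_0$ with $\|x_0\|_{\mathcal A(u_0)}\le\Delta$, the closed loop satisfies*

$$\|u_k\|_{\mathcal C}\le\beta(\|u_0\|_{\mathcal C},k)+\mu\qquad\text{for all }k\ge0. \tag{2}$$

**PROOF.** Since $\Omega$ is compact, some $D>0$ bounds $\|\cdot\|_{\mathcal C}$ on $\Omega$. Choose $N\ge1$ so that

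$$\eta:=\mu-\delta-\beta(D,N)>0.$$

Take $\nu$ from Assumption 6(iii) for $(D,\eta,N)$, and take $T^*$ from Lemma 8 for $(\Delta,\nu)$. All closed-loop errors are then at most $\nu$ in magnitude.

Fix $k$ and put $n:=\min\{k,N\}$. By Assumption 6(i), the tail starting at $u_{k-n}$ is a run with errors at most $\nu$. By (iii), some $\hat u\in\mathcal S(u_{k-n})$ has $\|u_k-\hat u_n\|_2\le\eta$. Hence, by (ii),

$$\|u_k\|_{\mathcal C}\le\beta(\|u_{k-n}\|_{\mathcal C},n)+\delta+\eta. \tag{3}$$

The first term on the right equals $\beta(\|u_0\|_{\mathcal C},k)$ if $k\le N$, and is at most $\beta(D,N)$ otherwise. Since $\beta(D,N)+\delta+\eta=\mu$, (2) holds in both cases. □

Theorem 19 of KNTM asserts (2) for some $T$ and some $\bar\beta\in\mathcal{KL}$ in place of $\beta$, under the further conditions $\Delta>\delta$ and $\|u_0\|_{\mathcal C}\le\Delta$. It is therefore contained in Theorem 10.

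**Remark 11** Compactness of $\Omega$ serves only to supply $D$. Without it, (2) still holds for $\|u_0\|_{\mathcal C}\le\Delta$. Take $D:=\Delta+\beta(\Delta,0)+\mu$ and use strong induction on $k$. The one bound required, $\|u_{k-n}\|_{\mathcal C}\le D$, is given when $k=n$, and otherwise follows from (2) at the earlier time $k-n$.

**Remark 12** It suffices for Assumption 6(i) to hold when $j$ is a multiple of a fixed integer $p\ge1$, as for algorithms that restart after each cycle of $p$ probes. Apply (iii) with horizon $N+p$, and let $k-n$ be the largest multiple of $p$ not exceeding $\max\{k-N,0\}$. Then either $n=k<N$ or $N\le n<N+p$, and (3) yields (2) as before.

### 5.2 Examples concerning the hypotheses

The examples below are not part of the proof. They show that the weaker readings mentioned in Remarks 3 and 7 would make the theorem false. In both, $\Omega=[0,1]$, $Q(u)=u$ and $\mathcal C=\{0\}$.

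**Example 13** Take the plant $\dot x=u-x$, $y=x$, and a controller with a hidden state:

$$\xi_0=0,\qquad \xi_k=2\xi_{k-1}+|y_k-u_{k-1}|,\qquad u_k=\min\{1,\xi_k\}\quad(k\ge1).$$

Noise-free runs vanish from $k=1$ onwards, so Assumption 6(ii) holds with $\delta=0$ and $\beta(s,k)=2^{-k}s$. Errors bounded by $\nu$ give $\xi_k\le2^k\nu$, so (iii) holds too.

For $u_0=0$ and $x_0=\Delta$, however, $\xi_1=\Delta e^{-T}>0$. Thus $u_k=1$ for all large $k$, whatever the value of $T$. No estimate of the form (2) holds with $\mu<1$.

**Example 14** Let $\{b_n\}_{n\ge1}$ be the standard basis of $\ell^2$. Put $g(1/n):=b_n$, and $g(u):=0$ for all other $u$. On $\mathcal X=\mathbb R\times\ell^2$ consider

$$\dot q=u-q,\qquad \dot z=g(u)-z,\qquad h(q,z)=q+\sum_{n\ge1}n\,\varphi(\|z-b_n\|),$$

where $\varphi(r):=\max\{0,\min\{r,\tfrac12-r\}\}$. The $n$th summand vanishes outside the ball of radius $\frac12$ about $b_n$. These balls are $\sqrt2-1$ apart, so $h$ is Lipschitz near every point. All the other parts of Assumption 2 hold with $\mathcal A(u)=\{(u,g(u))\}$.

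The controller $u_k=\min\{1,|y_k-u_{k-1}|\}$ satisfies Assumption 6 with $\delta=0$. Start from $u_0=q(0)=1/n$ and $z(0)=\frac34b_n$, which is at distance $\frac14$ from $\mathcal A(u_0)$. Then $y_1-u_0=ne^{-T}/4$, so $u_1=1$ once $n\ge4e^T$. But $\bar\beta(1/n,1)\to0$ for every $\bar\beta\in\mathcal{KL}$. Hence, for $\Delta\ge\frac14$ and $\mu<1$, no choice of $T$ and $\bar\beta$ gives an estimate of the form (2).

## 6 Relation to earlier work

### 6.1 The proof of Khong, Nešić, Tan and Manzie

The original proof fixes $\eta$ and $N$ through three conditions, their (22), (23) and (25). It estimates the iterates on $[0,N]$, shows that $u_N$ is an admissible starting point, and makes a different estimate on $[N,2N]$. It then shows that $u_{2N}$ is admissible and continues by induction. The proof of Theorem 10 uses one condition on $N$ and the one estimate (3). Its only induction is the invariance of a ball in Lemma 8, a lemma that the original proof also needs.

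The saving comes from where $\beta$ is evaluated. An iterate at the start of a block is compared with a noise-free run that has had no time to decay, so the overshoot $\beta(\cdot,0)$ must be made small. This is the purpose of condition (23) of KNTM,

$$\beta(2\eta+\delta,0)\le(\mu-\delta)/2 .$$

Since $\beta(\cdot,0)\in\mathcal K$, such an $\eta>0$ exists if and only if $\mu>\delta+2\beta(\delta,0)$. When $\delta>0$, the argument as written therefore omits the nonempty range $\delta<\mu\le\delta+2\beta(\delta,0)$.

In (3), a run that does not begin at time zero has always had $N$ steps to decay. The overshoot never enters, and the statement of KNTM is obtained for every $\mu>\delta$.

### 6.2 Other trajectory-based arguments

The principle that closeness over finite horizons transfers stability to a perturbed system is well established (Nešić et al., 1999; Moreau and Aeyels, 2000). Goebel et al. (2012, Chapter 7) preserve the nominal $\mathcal{KL}$ function for hybrid systems by a recursion over overlapping intervals. That argument is the closest in spirit to the present one, and especially to Remark 11. Williams (2026, Proposition 2) also preserves the nominal function, for differential equations, by appeal to the theorem of Moreau and Aeyels.

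Retaining $\beta$ in (2) is thus not a new phenomenon. Those results have no offset $\delta$ in the nominal estimate, however, and they do not include the plant. The author knows of no earlier proof of the theorem of KNTM that dispenses with the recursion.

## 7 Multi-unit paradigms

Let $M$ plants satisfying Assumption 2, with attractors $\mathcal A_i(u)$ and steady-state maps $Q_i$, be sampled together. Let $\mathcal C$ now be the set of minimisers of $\frac1M\sum_iQ_i$, assumed nonempty. A run is a sequence of tuples $(u_k^1,\dots,u_k^M)$, with errors $w_k^i=y_k^i-Q_i(u_{k-1}^i)$.

KNTM leave the multi-unit form of their stability hypothesis implicit. Here Assumptions 5 and 6 are applied to runs of tuples, with each inequality imposed for every $i$. The mismatch between the $Q_i$ enters only through $\delta$. With this reading, their Theorems 34 and 37 take the following form.

**Corollary 15** *Suppose that the multi-unit form of Assumption 5 or of Assumption 6 holds. For all $\Delta>0$ and $\mu>\delta$ there is a $T^*>0$ such that, if $T\ge T^*$ and $\|x_0^i\|_{\mathcal A_i(u_0^i)}\le\Delta$ for all $i$, then for every $i$:*

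*(i) under Assumption 5, $\limsup_{k\to\infty}\|u_k^i\|_{\mathcal C}\le\mu$;*

*(ii) under Assumption 6, $\|u_k^i\|_{\mathcal C}\le\beta(\|u_0^i\|_{\mathcal C},k)+\mu$ for all $k\ge0$.*

**PROOF.** Choose $\nu$ as in the proof of Theorem 9 or Theorem 10, respectively. Let $T^*$ be the largest of the $M$ waiting times given by Lemma 8, so that $|w_k^i|\le\nu$ for all $i$ and $k$. This gives (i). For (ii), the derivation of (3) and the case distinction after it apply to each component $u^i$. □

## 8 Conclusions

Under Assumptions 2 and 6, practical stability of sampled-data extremum seeking follows from two facts. A long waiting time keeps the sampled plant state in one ball, which makes all measurement errors small. Each iterate then lies close to the end of a single noise-free run of bounded length. The resulting estimate holds for every $\mu>\delta$, and the same argument serves for multiple units.
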